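# The Exact Range of Clarke's Sum Rule in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine which lower semicontinuous functions on a separable Banach space obey Clarke's sum rule with every summand that satisfies the singular qualification condition. They are the compactly epi-Lipschitzian functions whose generalized gradient is either weak-star locally compact or the whole dual. We classify closed sets in the same way for the intersection rule. In every infinite dimensional Banach space, both rules fail for some qualified pair of compactly epi-Lipschitzian data. For qualified pairs of Lipschitz hypersurfaces, the intersection rule always holds if and only if the space has no infinite dimensional separable quotient.

*Keywords:* Clarke generalized gradient, sum rule, intersection rule, compactly epi-Lipschitzian sets, weak-star local compactness, separable quotients

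*2020 Mathematics Subject Classification:* 49J52, 46B20, 52A07

## 1. Introduction

For lower semicontinuous functions on a finite dimensional space, the qualification condition

$$\partial_c^\infty f(\bar x)\cap(-\partial_c^\infty g(\bar x))=\{0\}\tag{Q}$$

implies the sum rule for Clarke's generalized gradient [16, 21]:

$$\partial_c(f+g)(\bar x)\subset\partial_cf(\bar x)+\partial_cg(\bar x).\tag{S}$$

Borwein and Zhu [4] used a pair of subspaces with non-closed sum to show that this implication, like most of the limiting calculus, fails in every Banach space with an infinite dimensional separable quotient. They sorted the hypotheses used to repair such results into two kinds, Lipschitz conditions and compactness conditions. Their examples show that some hypothesis is needed, but do not identify the functions for which the finite dimensional theorem survives.

We identify these functions for Clarke's calculus in separable spaces (Theorem 2.1), and do the same for sets (Theorem 3.1). The answer has two parts. One is the classical compactly epi-Lipschitzian condition. The other concerns the convex set $\partial_cf(\bar x)$, and it does not follow from the first: the pathology of [4] reappears in the Clarke cones of compactly epi-Lipschitzian sets. We begin with the definitions.

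All spaces are real. We write $B_X$ for the closed unit ball, $B(x,r)$ for closed balls, and $d_E$, $\delta_E$ for the distance and indicator functions of $E$. Products carry the sum norm. For $D\subset X^*$ we write $\sigma_D$ for the support function, $\operatorname{cl}^*D$ for the weak-star closure and, if $D$ is convex, $\operatorname{rec}D$ for the recession cone. Functions take values in $R\cup\{+\infty\}$.

**Definition 1.1 ([5]).** Let $E$ be a closed subset of a Banach space $Z$ and let $\bar z\in E$. The *Clarke tangent cone* $T_c(E,\bar z)$ consists of all $v$ such that $d_E(z+tv)/t\to0$ as $z\to\bar z$ in $E$ and $t\downarrow0$. Here and below $z=\bar z$ is allowed. This cone is closed and convex, and its polar is $N_c(E,\bar z)$. For $f$ lower semicontinuous and finite at $\bar x$, put $N=N_c(\operatorname{epi}f,(\bar x,f(\bar x)))$ and

$$\partial_cf(\bar x)=\{x^*:(x^*,-1)\in N\},\qquad \partial_c^\infty f(\bar x)=\{x^*:(x^*,0)\in N\}.$$

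**Definition 1.2 ([3]).** The set $E$ is *compactly epi-Lipschitzian* (CEL) at $\bar z$ if there are a compact set $K$ and $\delta>0$ such that

$$(E\cap B(\bar z,\delta))+tB_Z\subset E+tK\qquad(0<t<\delta).$$

A function is CEL at $\bar x$ if its epigraph is CEL at $(\bar x,f(\bar x))$.

**Remark 1.3.** (a) Let $D=\partial_cf(\bar x)$ and let $T$ be the Clarke tangent cone to the epigraph. By polarity, $D=\emptyset$ if and only if $(0,-1)\in T$. If $D\neq\emptyset$, then $T=\operatorname{epi}\sigma_D$ and $\partial_c^\infty f(\bar x)=\operatorname{rec}D$.

(b) Rockafellar [15] proved the sum rule in infinite dimensions for directionally Lipschitzian functions. Jourani and Thibault [9] developed the calculus of the geometric and Clarke subdifferentials for CEL data, and Mordukhovich and Shao [10] treated the limiting subdifferential in Asplund spaces. Bivas, Krastanov and Ribarska [1, 2] obtained intersection and sum rules from tangential conditions on the pair. These are sufficient conditions, and our Proposition 2.5 belongs to this known theory. Ioffe [7] showed that a compactness property is necessary for metric regularity. Here necessity is deduced from the calculus formula itself.

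In the proofs we translate so that all reference points and reference values are $0$, and we omit them from the notation.

## 2. The sum rule

Fix a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. We say that $g:X\to R$ has *modulus* $\omega$ if $|g(x)-g(y)|\le\omega(\|x-y\|)$ for all $x,y$. For a suitable $\omega$, such functions are Hölder continuous of every order less than one.

**Theorem 2.1.** *Let $X$ be a separable Banach space and let $f$ be lower semicontinuous and finite at $\bar x$. The following are equivalent.*

(i) *(S) holds for every lower semicontinuous $g$ that is finite at $\bar x$ and satisfies (Q).*

(ii) *For every $g$ with modulus $\omega$ and $\partial_c^\infty g(\bar x)=\{0\}$, the relation $0\in\partial_c(f+g)(\bar x)$ implies $0\in\partial_cf(\bar x)+\partial_cg(\bar x)$.*

(iii) *$f$ is CEL at $\bar x$, and $\partial_cf(\bar x)$ is either locally compact in the weak-star topology (possibly empty) or equal to $X^*$.*

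*If the right side of (S) is replaced by its weak-star closure, then (i) holds if and only if $f$ is CEL at $\bar x$.*

Condition (iii) is automatic in finite dimensions. Its second half can fail for very simple functions.

**Example 2.2.** On $\ell_2\times R^2$ let $f$ be the indicator function of $\{(x,s,t):s=\|x\|\}$. This set is the graph of a real Lipschitz function, so $f$ is CEL. The computation in Section 4.3 gives $\partial_cf(0)=\ell_2\times R\times\{0\}$. Hence (S) fails for some Hölder continuous $g$ with $\partial_c^\infty g(0)=\{0\}$.

The implication (i)$\Rightarrow$(ii) is trivial. We prove (iii)$\Rightarrow$(i) in Section 2.1 and (ii)$\Rightarrow$(iii) in Sections 2.2–2.4.

### 2.1. The rule with a closure

For $E$ closed in a Banach space $Z$ and $z\in E$, define

$$\ell_E(z;v):=\liminf_{t\downarrow0}d_E(z+tv)/t.$$

This quantity is $1$-Lipschitz in $v$ and depends only on the part of $E$ near $z$. The next lemma and Lemma 2.4(a) follow the method of Treiman [20].

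**Lemma 2.3.** *Let $z\in E$ and $t,\varepsilon>0$. Suppose that $\ell_E(y;v)<\varepsilon$ whenever $y\in E$, $0\le s<t$ and $\|y-z-sv\|\le\varepsilon s$. Then $d_E(z+tv)\le\varepsilon t$.*

**Proof.** Order $E\times[0,t]$ by

$$(y,s)\preceq(y',s')\iff\|y'-y-(s'-s)v\|\le\varepsilon(s'-s).$$

Every chain is a Cauchy net, and its limit is an upper bound. So there is a maximal element $(y,s)\succeq(z,0)$. If $s<t$, then $\ell_E(y;v)<\varepsilon$ produces a strictly larger element. Thus $s=t$. $\square$

**Lemma 2.4.** *Let $0\in E$.*

(a) *$v\in T_c(E)$ if and only if $\ell_E(z;v)\to0$ as $z\to0$ in $E$.*

(b) *Suppose that $Z$ is separable and infinite dimensional, $E$ is CEL at $0$, and $T_c(E)\ne Z$. Let $\Lambda$ be a finite dimensional subspace. Then there are sets $V_1,V_2,\dots$ covering $Z\setminus T_c(E)$, numbers $\varepsilon_j>0$, and sets $W_j\subset E\setminus\Lambda$ with $0\in\operatorname{cl}W_j$, such that*

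$$\ell_E(z;v)\ge\varepsilon_j\qquad(z\in W_j,\ v\in V_j).$$

**Proof.** Part (a) follows from the definition and Lemma 2.3.

For (b) we first show that $v\in T_c(E)$ whenever $\ell_E(z;v)\to0$ as $z\to0$ in $E\setminus\Lambda$. Let $K$ be as in Definition 1.2, put $C=1+\max_{k\in K}\|k\|$, and fix $\eta\in(0,1)$. Let $z\in E$ and $t>0$ be small. Choose a unit functional $u$ that vanishes on $\Lambda$, at $v$, at $z$, and on a finite $\frac14$-net of $K$. Choose $b\in B_Z$ with $u(b)\ge\frac34$, and write $z+\eta tb=z'+\eta tk$ with $z'\in E$ and $k\in K$. Then

$$\|z'-z\|\le C\eta t,\qquad u(z')\ge\eta t/2.$$

If $0\le s<t$ and $\|y-z'-sv\|\le\eta s/4$, then $u(y)>0$, so $y\notin\Lambda$. All such $y$ are near $0$. Lemma 2.3 therefore applies at $z'$ with $\varepsilon=\eta/4$, and gives $d_E(z+tv)\le(C+1)\eta t$. Hence $v\in T_c(E)$.

So for each $v\notin T_c(E)$ there are $\varepsilon>0$ and points $z\in E\setminus\Lambda$, arbitrarily near $0$, with $\ell_E(z;v)\ge2\varepsilon$. At these points $\ell_E(z;\cdot)\ge\varepsilon$ on the open ball of radius $\varepsilon$ about $v$. Countably many of these balls cover $Z\setminus T_c(E)$. $\square$

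We include a proof of the next result for completeness; compare [1, 9].

**Proposition 2.5.** *The following hold in any Banach space.*

(a) *Let $E_1,E_2$ be closed sets containing $0$, with $E_1$ CEL at $0$ and $N_c(E_1)\cap(-N_c(E_2))=\{0\}$. Then $T_c(E_1)\cap T_c(E_2)\subset T_c(E_1\cap E_2)$, and so*

$$N_c(E_1\cap E_2)\subset\operatorname{cl}^*(N_c(E_1)+N_c(E_2)).$$

(b) *If $f,g$ are lower semicontinuous and finite at $0$, $f$ is CEL at $0$, and (Q) holds, then $\partial_c(f+g)\subset\operatorname{cl}^*(\partial_cf+\partial_cg)$.*

**Proof.** (a) The convex cone $T_c(E_1)-T_c(E_2)$ has trivial polar, so it is dense. Let $K$ be the compact set for $E_1$. Fix finitely many pairs $(v_1,v_2)\in T_c(E_1)\times T_c(E_2)$ such that every point of $K$ is within $\frac14$ of one of the differences $v_1-v_2$.

Let $z_i\in E_i$ be near $0$, with $t=\|z_1-z_2\|>0$. Write $z_2=z+tk$ with $z\in E_1$ and $k\in K$. For one of our pairs, $z+tv_1$ and $z_2+tv_2$ are at most $t/4$ apart. They lie within $t/8$ of points $z_1'\in E_1$ and $z_2'\in E_2$ respectively. Thus $\|z_1'-z_2'\|\le t/2$ and $\|z_i'-z_i\|\le Ct$ for a constant $C$. Iteration gives, on a smaller neighborhood of $0$,

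$$d_{E_1\cap E_2}(z_1)\le2C\|z_1-z_2\|\qquad(z_i\in E_i).$$

Given $v$ in both tangent cones and $z\in E_1\cap E_2$, apply this to points $z_i\in E_i$ within $\varepsilon t$ of $z+tv$. The inclusion of tangent cones follows.

(b) Part (a) applies to $E_1=\{(x,r,s):f(x)\le r\}$ and $E_2=\{(x,r,s):g(x)\le s\}$. If $(x,\mu)\to0$ in $\operatorname{epi}(f+g)$, then $(x,f(x),\mu-f(x))\to0$ in $E_1\cap E_2$ by lower semicontinuity. Therefore

$$(h,\alpha)\in T_c(\operatorname{epi}f),\ (h,\beta)\in T_c(\operatorname{epi}g)\ \Longrightarrow\ (h,\alpha+\beta)\in T_c(\operatorname{epi}(f+g)).$$

Now use Remark 1.3(a). If $\partial_cf$ or $\partial_cg$ is empty, so is $\partial_c(f+g)$. Otherwise every element of $\partial_c(f+g)$ is dominated by the support function of $\partial_cf+\partial_cg$. $\square$

Dieudonné's theorem [6] says that, in a Hausdorff topological vector space, the sum of two nonempty closed convex sets $D,D'$ is closed if $D$ is locally compact and $\operatorname{rec}D\cap(-\operatorname{rec}D')=\{0\}$. So under (iii) and (Q) the set $\partial_cf+\partial_cg$ is weak-star closed; this is trivial when a summand is empty or equal to $X^*$. This proves (iii)$\Rightarrow$(i).

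### 2.2. Constructing continuous summands

For the rest of Section 2, $X$ is separable and infinite dimensional, and $F_1\subset F_2\subset\cdots$ are finite dimensional subspaces with dense union.

We want to prescribe $g$ near a sequence of points tending to $0$ without creating unwanted normals at $0$. We join the prescribed pieces by steep linear functions whose directions tend weak-star to zero.

For $A\subset X^*$, an *$A$-patch* is a pair $(z,\gamma)$ such that:

- $z\in X\setminus\{0\}$, and $\gamma:X\to R$ is convex and Lipschitz with $\gamma(z)=0$;
- all subgradients of $\gamma$, at all points, belong to $A$;
- for some $e\in70B_X$, all these subgradients $a$ satisfy $a(e)\ge\|a\|$.

The last requirement is automatic when $\gamma$ is affine.

**Lemma 2.6.** *For $k\ge1$ let $\mathcal P_k$ be a family of $A_k$-patches whose points $z$ come arbitrarily near $0$. Then there are $(z_k,\gamma_k)\in\mathcal P_k$ with $z_k\to0$, and a function $g$ with modulus $\omega$, such that $g(0)=0$, $g=\gamma_k$ near $z_k$, and the following holds. If $(h,s)\in X\times R$ satisfies*

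$$\limsup_{k\to\infty}\ \sup_{a\in A_k}\big(a(h)-\varepsilon\|a\|\big)<s\quad\text{for every }\varepsilon>0,\tag{2.1}$$

*then $(h,s)\in T_c(\operatorname{epi}g)$. If also $s\le0$, then $h\in T_c(\{g\le0\})$.*

**Proof.** Let $\varphi,\chi$ be Lipschitz functions with $\varphi(c)=\chi(c)$. To *insert $\chi$ into $\varphi$ at $c$ with radius $r$* is to replace $\varphi$ by

$$\tilde\varphi=\max\{\varphi-\beta,\min\{\chi,\varphi+\beta\}\},\qquad\beta(x)=(r-\|x-c\|)^+.$$

Then $\tilde\varphi=\varphi$ outside $B(c,r)$, and $\tilde\varphi=\chi$ on the open set $\{|\chi-\varphi|<\beta\}$, which contains $c$. The Lipschitz calculus [5] gives

$$\partial_c\tilde\varphi(x)\subset\operatorname{co}\big((\partial_c\varphi(x)+B_{X^*})\cup\partial_c\chi(x)\big).\tag{2.2}$$

The change $\tilde\varphi-\varphi$ is bounded by $r$ and has a Lipschitz constant $L$ independent of $r$. Given $\eta>0$, all small $r$ satisfy $\min\{Lt,2r\}\le\eta\omega(t)$ for every $t\ge0$. For such $r$ the change has modulus $\eta\omega$.

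*Construction.* Start with $g_0=q_0=0$. Suppose that $g_{k-1}$ is Lipschitz and agrees near $0$ with a functional $q_{k-1}$ of norm $k-1$. Choose $r_k\in(0,1/k)$ such that

$$g_{k-1}=q_{k-1}\text{ on }B(0,2r_k),\qquad \min\{2kt,2r_k\}\le2^{-k-1}\omega(t)\quad(t\ge0),$$

and, if $k>1$, $2r_k<\|z_{k-1}\|$. Choose $(z_k,\gamma_k)\in\mathcal P_k$ with $k\|z_k\|<r_k$, and let $e_k$ be its vector $e$. Choose $y_k\in2B_X$ with $q_{k-1}(y_k)=\|q_{k-1}\|$. Let $q_k$ be a functional of norm $k$ that vanishes on $F_k$ and at $z_k,e_k,y_k$.

Insert $q_k$ into $g_{k-1}$ at $0$ with radius $r_k$. The change has modulus $2^{-k-1}\omega$. The result equals $q_k$ near $0$, and also near $z_k$, because

$$|q_k(z_k)-q_{k-1}(z_k)|\le(k-1)\|z_k\|<r_k-\|z_k\|.$$

Next insert $\gamma_k$ at $z_k$ with radius $\rho_k$. Take $\rho_k$ so small that the change has modulus $2^{-k-1}\omega$, and that $B(z_k,2\rho_k)$ lies in the part of $B(0,r_k)\setminus\{0\}$ where the function equals $q_k$. Call the result $g_k$.

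The limit $g$ of the $g_k$ has modulus $\omega$ and vanishes at $0$. It equals $g_k$ outside $B(0,r_{k+1})$, and in particular it equals $\gamma_k$ near $z_k$.

*Tangent directions.* Assume (2.1) and fix $\varepsilon>0$. Let $r_{k+1}<\|x\|\le r_k$. By (2.2), each $x^*\in\partial_cg(x)$ has the form

$$x^*=\theta(p+w)+(1-\theta)p',\qquad0\le\theta\le1,\quad\|w\|\le1,$$

where $(p,p')$ is either $(q_{k-1},q_k)$ or $(q_k,a)$ with $a$ a subgradient of $\gamma_k$. Evaluation at $y_k$, respectively $e_k$, shows that one of $\theta p$ and $(1-\theta)p'$ has norm at most $70$ times that of their sum. Hence

$$\theta\|p\|+(1-\theta)\|p'\|\le141\,\|\theta p+(1-\theta)p'\|.$$

With $\varepsilon'=\varepsilon/141$ we obtain

$$x^*(h)-\varepsilon\|x^*\|\le\theta\big[p(h)-\varepsilon'\|p\|+\|h\|+\varepsilon\big]+(1-\theta)\big[p'(h)-\varepsilon'\|p'\|\big].$$

Since $|q_k(h)|\le k\,d_{F_k}(h)=o(k)$, the brackets containing $q_{k-1}$ or $q_k$ tend to $-\infty$. By (2.1) there is $s'<s$ such that the left side is at most $s'$ for all small $x\ne0$ and all $x^*\in\partial_cg(x)$. The minimax theorem, applied to the weak-star compact convex set $\partial_cg(x)$ and the ball $\varepsilon B_X$, gives $v\in\varepsilon B_X$ with $\max_{x^*\in\partial_cg(x)}x^*(h+v)<s$. Thus, for all small $t>0$,

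$$g(x+t(h+v))\le g(x)+ts.\tag{2.3}$$

For $x=0$, choose $v_k\in\varepsilon B_X$ with $q_k(v_k)\le-\varepsilon k/2$. For large $k$ we have $q_k(h+v_k)\le-\varepsilon k/3<s$, and so $\|h+v_k\|\ge\varepsilon/3$. On the sphere of radius $2r_{k+1}$ we have $g=q_k$. Hence (2.3) holds at $x=0$ with $v=v_k$ and $t=2r_{k+1}/\|h+v_k\|$, and these $t$ tend to $0$.

It follows that $\ell_{\operatorname{epi}g}(\cdot\,;(h,s))\le\varepsilon$ near the origin. If $s\le0$, also $\ell_{\{g\le0\}}(\cdot\,;h)\le\varepsilon$ near $0$. Lemma 2.4(a) completes the proof. $\square$

### 2.3. Necessity of the compactly epi-Lipschitzian condition

Put

$$\Sigma_k:=\{a\in X^*:\|a\|\ge k,\ \|a|_{F_k}\|\le\|a\|/k\}.$$

For $a\in\Sigma_k$ we have $|a(h)|\le\|a\|(d_{F_k}(h)+2\|h\|/k)$. So when $A_k=\Sigma_k$, condition (2.1) holds for every $(h,s)$, and the function of Lemma 2.6 satisfies

$$\partial_cg=\emptyset,\qquad\partial_c^\infty g=\{0\},\qquad N_c(\{g\le0\})=\{0\}.\tag{2.4}$$

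**Lemma 2.7.** *Let $f$ be lower semicontinuous and not CEL at $0$, with $f(0)=0=\liminf_{x\to0,\,x\ne0}f(x)$. For all $k\ge1$ and $\delta>0$ there is a $\Sigma_k$-patch $(z,\gamma)$ with $\|z\|<\delta$ and $f(z)<\delta$ such that $f+\gamma$ has a strict local minimum at $z$.*

**Proof.** Let $n=126k$ and define an equivalent norm on $X$ by

$$|x|_n:=\min_{y\in F_n}\big(\|x-y\|+\|y\|/n\big).$$

Then $|x|_n\le\|x\|$, and $|x|_n\le\|x\|/n$ on $F_n$. Let $E=\operatorname{epi}f\subset Z=X\times R$. In this proof $\ell_E$ is computed in the norm $|x|_n+|r|/n$, while balls refer to the original norm.

*Step 1.* There are points $(x_0,r_0)\in E$ arbitrarily near the origin for which some $b\in B_X$ satisfies $\ell_E((x_0,r_0);(b,0))\ge\frac23$.

Suppose not. Then Lemma 2.3 gives, for all small $z\in E$ and $t>0$,

$$z+tB_Z\subset E+tK+\tfrac23tB_Z,$$

where $K$ is the ball of radius $n+1$ in $F_n\times R$. Apply this inclusion repeatedly to the remainder, starting in a smaller neighborhood. The resulting points of $E$ converge, and we obtain $z+tB_Z\subset E+3tK$. So $E$ is CEL, contrary to assumption.

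Fix such $x_0,r_0,b$ with $\|x_0\|+|r_0|<\delta$. For some $t_0>0$,

$$|x-x_0-tb|_n+(f(x)-r_0)^+/n\ge t/2\qquad(x\in X,\ 0<t\le t_0).\tag{2.5}$$

Taking $x=x_0$ shows that $|b|_n\ge\frac12$.

*Step 2.* Define

$$\varphi(v):=\inf_{t\in R}\big(4|v-tb|_n-t\big).$$

Each term is at least $|t|-4|v|_n$. Thus $\varphi$ is sublinear, $|\varphi(v)|\le4|v|_n$, and $\varphi(v+sb)=\varphi(v)-s$. Every subgradient $a_0$ of $\varphi$ therefore satisfies

$$a_0(b)=-1,\qquad\|a_0\|\le4,\qquad\|a_0|_{F_n}\|\le4/n.\tag{2.6}$$

If $\|v\|\le t_0/4$, the terms with $t\le0$ or $t>t_0$ are nonnegative. Using (2.5) for the remaining terms, we get

$$\varphi(x-x_0)\ge-4(f(x)-r_0)^+/n\qquad(\|x-x_0\|\le t_0/4).\tag{2.7}$$

*Step 3.* Choose $\rho\in(0,t_0/4]$ such that $f\ge f(x_0)-1$ on $B(x_0,\rho)$, $\|x_0\|+\rho<\delta$ and $r_0+(n+1)\rho<\delta$. Put $L=n/4+n/\rho$ and

$$\varphi_1(x)=\varphi(x-x_0)+\|x-x_0\|/n,\qquad\psi=\max\{n\varphi_1/4,\,L\varphi_1\},\qquad G=f+\psi.$$

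On the sphere $\|x-x_0\|=\rho$ we have $G\ge f(x_0)+\rho/4$. This follows from (2.7), using the first term of the maximum when $f(x)>r_0$ and the second when $f(x)\le r_0$.

There is $y\ne0$ in $B(x_0,\rho)$ with $G(y)<f(x_0)+\rho/4$. Indeed, take $y=x_0$ if $x_0\ne0$, and otherwise use the hypothesis on the lower limit. By slightly perturbing a functional that annihilates $F_n+Rb$, choose a unit functional $u$ with $u(y)>0$ and $\|u|_{F_n+Rb}\|\le1/n$. Let $P(x)=M(u(y)-u(x))^+$, where $M>0$ is so large that $G(0)+P(0)>G(y)$.

Ekeland's principle gives $z\in B(x_0,\rho)$ with $(G+P)(z)\le G(y)$ that strictly minimizes $G+P+\|\cdot-z\|$ on this ball. Then $z\ne0$, and $z$ is interior to the ball. Since $\psi(z)\ge-n\rho$, we also have $f(z)\le r_0+(n+1)\rho<\delta$. Let $\gamma$ be $\psi+P+\|\cdot-z\|$ minus its value at $z$. It is convex and Lipschitz, and $f+\gamma$ has a strict local minimum at $z$.

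*Step 4.* Every subgradient of $\gamma$ has the form

$$a=\lambda(a_0+w)-\tau u,\qquad\lambda\ge n/4,\quad\tau\ge0,\quad\|w\|\le5/n,$$

with $a_0$ as in (2.6). Fix $b'\in B_X$ with $u(b')\ge0.9$, and put $e_0=-(6b+b')$. Then $\|e_0\|\le7$ and

$$a(e_0)\ge\lambda(2-35/n)+\tau(0.9-6/n)\ge(\lambda+\tau)/2.$$

Hence $(\lambda+\tau)/14\le\|a\|\le5(\lambda+\tau)\le a(10e_0)$. It follows that

$$\|a\|\ge n/56\ge k,\qquad\|a|_{F_n}\|\le9(\lambda+\tau)/n\le\|a\|/k.$$

So $(z,\gamma)$ is a $\Sigma_k$-patch, with $e=10e_0$. $\square$

Suppose now that $f$ is not CEL at $0$. If $\liminf_{x\to0,\,x\neq0}f(x)=0$, apply Lemma 2.6 to the patches of Lemma 2.7 that have $f(z)<1/k$. Then $f+g$ has local minima at the points $z_k\to0$, with values tending to $0$. By Lemma 2.4(a), no $(h,s)$ with $s<0$ is tangent to $\operatorname{epi}(f+g)$. Thus $0\in\partial_c(f+g)$.

If the lower limit is positive, build $g$ from affine $\Sigma_k$-patches. Then $0$ is itself a local minimizer of $f+g$, and again $0\in\partial_c(f+g)$.

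In both cases (2.4) shows that (ii) fails, and that the rule with a closure fails too. Together with Proposition 2.5(b), this proves the last assertion of Theorem 2.1.

### 2.4. Necessity of local compactness

We need a converse to Dieudonné's theorem. It rests on the following result of Johnson and Rosenthal [8, Theorem III.1]. In the dual of a separable Banach space, every weak-star null sequence of unit vectors has a subsequence $(u_n)$, with biorthogonal vectors $y_n\in X$, such that

$$x^*=\sum_nx^*(y_n)u_n\quad\text{(weak-star convergence)}\tag{2.8}$$

for all $x^*$ in the weak-star closed span of the $u_n$.

**Lemma 2.8.** *Let $D\subset X^*$ be weak-star closed and convex, but not weak-star locally compact. Let $x_0\ne0$ and suppose that $m:=\sigma_D(x_0)<\infty$. Then there are $a_n\in D$ and $b_n\in X^*$ with $\|a_n-b_n\|\to0$ such that $A:=\operatorname{cl}^*\operatorname{co}\{b_n:n\ge1\}$ satisfies*

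$$\operatorname{rec}A=\{0\},\qquad x^*(x_0)>m\quad\text{for all }x^*\in A.$$

**Proof.** Some point $d_0\in D$ has no bounded relative weak-star neighborhood. The same is then true of every $d\in D$. To see this, consider the points $d+\eta(a-d)$, where $\eta>0$ is small and $a$ ranges over a suitable neighborhood of $d_0$ in $D$.

Fix $w\in X^*$ with $w(x_0)=1$. For each $n$, the set $\{a\in D:a(x_0)>m-1/n\}$ has a nonempty relatively open subset on which $\|a|_{F_n}\|$ is bounded. That subset is unbounded. So we can choose $a_n\in D$ such that $b_n:=a_n+w/n$ satisfies

$$b_n(x_0)>m,\qquad\|b_n\|\ge2^n,\qquad\|b_n|_{F_n}\|\le\|b_n\|/n.$$

The vectors $u_n=b_n/\|b_n\|$ are weak-star null. Pass to a subsequence for which (2.8) holds on the weak-star closed span $W$. By uniform boundedness, the $y_n$ have bounded norms as functionals on $W$. After adding elements of the preannihilator of $W$, we may assume that they are bounded in $X$.

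Put $y=\sum_ny_n/\|b_n\|$. Every $b_n$, and hence every element of $A$, takes the value $1$ at $y$. For $x^*\in A$, the numbers $\lambda_n=x^*(y_n)/\|b_n\|$ therefore lie in $[0,1]$ and have sum $1$. By (2.8),

$$x^*(x_0)=\sum_n\lambda_nb_n(x_0)>m.$$

A recession direction of $A$ belongs to $W$ and vanishes at every $y_n$, because $y_n$ is bounded on $A$. By (2.8) it is zero. $\square$

**End of the proof of Theorem 2.1.** It remains to refute (ii) when $f$ is CEL and $D=\partial_cf$ is neither weak-star locally compact nor $X^*$. By separation there is $x_0\ne0$ with $\sigma_D(x_0)<\infty$. Take $a_n,b_n,A$ from Lemma 2.8. Apply Lemma 2.4(b) to $E=\operatorname{epi}f$ and $\Lambda=\{0\}\times R$; here $T_c(E)\ne X\times R$ because $D\neq\emptyset$.

Let $(j_k,n_k)$ run through every pair of positive integers infinitely often. Put $A_k=\{-b_{n_k}\}$. Let $\mathcal P_k$ consist of the affine patches $(z,-b_{n_k}(\cdot-z))$ such that $(z,r)\in W_{j_k}$ for some $r$ with $|r|<1/k$. Take $g$ and $z_k$ from Lemma 2.6, and let $\mu_k$ be the corresponding values of $r$.

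Condition (2.1) holds whenever $s>\sigma_{-A}(h)$. So $\operatorname{epi}\sigma_{-A}\subset T_c(\operatorname{epi}g)$, and polarity gives

$$\partial_cg\subset-A,\qquad\partial_c^\infty g=\{0\}.$$

Since $A\cap D=\emptyset$, we have $0\notin\partial_cf+\partial_cg$.

Now fix $n$ and let $L_n(h,s)=(h,s-b_n(h))$. Suppose that $(j_k,n_k)=(j,n)$. Near $(z_k,\mu_k)$, the set $E'=\operatorname{epi}(f+g)$ is the image of $E$ under an affine map that fixes this point and has linear part $L_n$. Therefore

$$\ell_{E'}((z_k,\mu_k);L_nv)\ge\varepsilon_j/\|L_n^{-1}\|\qquad(v\in V_j).$$

For each $j$ this holds for infinitely many $k$. Lemma 2.4(a) gives $T_c(E')\subset L_nT_c(E)$, and hence $D-b_n\subset\partial_c(f+g)$. In particular $a_n-b_n\in\partial_c(f+g)$ for all $n$. As this set is closed, it contains $0$, and (ii) fails. $\square$

**Remark 2.9.** The sequential limiting subdifferentials of [4] are contained in Clarke's. In Section 2.3, local minimizers put $0$ in the limiting subdifferential of $f+g$. So in separable Asplund spaces the CEL condition is also necessary for the limiting sum rule to hold with every qualified summand. There it is sufficient by [10]. The second half of (iii) is thus needed only for the closed convex construction.

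## 3. The intersection rule

For closed sets $S,S'$ containing $\bar x$, the qualification condition and the rule read

$$N_c(S,\bar x)\cap(-N_c(S',\bar x))=\{0\},\tag{3.1}$$

$$N_c(S\cap S',\bar x)\subset N_c(S,\bar x)+N_c(S',\bar x).\tag{3.2}$$

The classification differs from Theorem 2.1 in the degenerate cases, because a normal cone is never empty and every convex cone in $R$ that contains $0$ is closed.

**Theorem 3.1.** *Let $S$ be a closed subset of a separable Banach space $X$ and let $\bar x\in S$. Then (3.2) holds for every closed $S'\ni\bar x$ satisfying (3.1) if and only if one of the following holds:*

(a) *$T_c(S,\bar x)=\{0\}$;*

(b) *$S$ is CEL at $\bar x$ and $T_c(S,\bar x)$ is contained in a line;*

(c) *$S$ is CEL at $\bar x$ and $N_c(S,\bar x)$ is weak-star locally compact.*

**Proof.** Write $N=N_c(S)$. In case (a), $N=X^*$ and there is nothing to prove. In the other cases, by Proposition 2.5(a), it suffices that $N+N_c(S')$ be weak-star closed. In case (c) this is Dieudonné's theorem. In case (b) the sum is a convex cone containing a weak-star closed hyperplane. So it is that hyperplane, a closed half-space, or $X^*$.

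Now suppose that (a), (b) and (c) all fail. Then $X$ is infinite dimensional and $0$ is not isolated in $S$.

*Case 1: $S$ is not CEL.* Apply Lemmas 2.7 and 2.6 with $f=\delta_S$, and put $S'=\{g\le0\}$. By (2.4), $N_c(S')=\{0\}$. Each $z_k$ is a strict local minimizer of $g$ on $S$ with value $0$, so it is an isolated point of $S\cap S'$. Lemma 2.4(a) gives $N_c(S\cap S')=X^*\ne N$.

*Case 2: $S$ is CEL.* Fix $x_0\in T_c(S)\setminus\{0\}$. Since $T_c(S)\not\subset Rx_0$, there is $c\in X^*\setminus N$ with $c(x_0)=0$. Apply Lemma 2.8 to $D=N$, for which $m=0$, and put $A'=c-A$. Every element of $A'$ is negative at $x_0$. In particular $0\notin A'$, so $\sigma_{A'}(y)<0$ for some $y\in X$.

The cone $C=[0,\infty)A'$ is weak-star closed. Indeed, suppose that a net $t_\alpha a_\alpha$ converges, with $t_\alpha\ge0$ and $a_\alpha\in A'$. Evaluation at $y$ shows that $t_\alpha$ is eventually bounded, so we may assume $t_\alpha\to t$. The limit lies in $tA'$ if $t>0$, and in $\operatorname{rec}A'=\{0\}$ if $t=0$.

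Apply Lemma 2.4(b) to $S$ with $\Lambda=\{0\}$, and let $(j_k,n_k)$ be as before. Use Lemma 2.6 with $A_k=\{c-b_{n_k}\}$ and the patches $(z,(c-b_{n_k})(\cdot-z))$, $z\in W_{j_k}$. Put $S'=\{g\le0\}$.

The cone $T_c(S')$ contains every $h$ with $\sigma_{A'}(h)<0$. Adding small multiples of $y$, we see that it contains every $h$ with $\sigma_{A'}(h)\le0$. Thus $N_c(S')\subset C$. Nonzero elements of $C$ are negative at $x_0$, and elements of $N$ are nonpositive there. This proves (3.1), and it also shows that $c\notin N+N_c(S')$.

On the other hand, $z_k\in S\cap S'$, and $S'$ is a half-space near $z_k$. So

$$\ell_{S\cap S'}(z_k;v)\ge\max\left\{\ell_S(z_k;v),\ \frac{(c-b_{n_k})(v)}{\|c-b_{n_k}\|}\right\}.$$

By Lemma 2.4(a), the closed convex cone $N_c(S\cap S')$ contains $N$ and every $c-b_n$. It therefore contains $\lim_n(a_n+c-b_n)=c$, and (3.2) fails. $\square$

## 4. Generalizations

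We do not extend the two classifications to nonseparable spaces. The failure of the rules for CEL data, however, needs no separability. In this section $X$ is an arbitrary Banach space.

### 4.1. The tangent cones of compactly epi-Lipschitzian sets

The CEL property puts very little restriction on the Clarke tangent cone. The first half of the next proof is an infinite dimensional form of a theorem of Rockafellar [14].

**Proposition 4.1.** *A closed convex cone $C\subset X$ is the Clarke tangent cone at $0$ of a closed set that is CEL at $0$ if and only if $C$ has nonempty interior or lies in a closed hyperplane.*

**Proof.** Let $S$ be CEL at $0$ with compact set $K$, and suppose that $C=T_c(S)$ lies in no closed hyperplane. Then $C-C$ is dense. Choose finitely many $v_j,w_j\in C$ such that every point of $K$ is within $\frac14$ of some $v_j-w_j$, and put $v=\sum_jw_j$. Each point of $v+K$ is within $\frac14$ of one of the vectors $v+v_j-w_j\in C$. So for small $z\in S$ and $t>0$,

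$$z+t(v+B_X)\subset S+(t/2)B_X.$$

Iteration gives $z+t(2v+B_X)\subset S$ for $z$ and $t$ small enough. Hence $2v+B_X\subset C$.

Conversely, a closed convex cone with interior, or a closed hyperplane, is CEL and is its own tangent cone. In the remaining case write $X=H\times R$ with $C\subsetneq H$, and put

$$S(C):=(H\times\{0\})\cup\operatorname{epi}d_C.$$

This set is CEL with $K=\{0\}\times[-1,1]$. It is stable under addition of $C\times\{0\}$, so $C\times\{0\}\subset T_c(S(C))$.

Let $(h,s)\in T_c(S(C))$. Near a point $(x,0)$ with $x\notin C$, the set $S(C)$ coincides with $H\times\{0\}$. Hence $s=0$. If $h\notin C$, then for every $\varepsilon>0$

$$\ell_{S(C)}\big((\varepsilon h,\varepsilon d_C(h));(h,0)\big)\ge d_C(h)>0,$$

contrary to Lemma 2.4(a). Thus $T_c(S(C))=C\times\{0\}$. $\square$

### 4.2. Examples in every infinite dimensional Banach space

The operation $C\mapsto S(C)$ turns convex conical counterexamples into CEL ones.

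**Theorem 4.2.** *Every infinite dimensional Banach space contains two closed sets, each CEL at $0$ and each a union of two convex cones, that satisfy (3.1) but not (3.2) at $0$. Their indicator functions are CEL at $0$ and satisfy (Q) but not (S).*

**Proof.** Write $X=Y\times R^2$ and $Y=Y_0\times R^2$. We first find weak-star closed convex cones $N_1,N_2\subset Y^*$ with

$$N_1\cap(-N_2)=\{0\},\qquad N_1+N_2\text{ not weak-star closed}.\tag{4.1}$$

Suppose that every weak-star null sequence in $Y_0^*$ is weakly null. Then $Y_0^*$ is weakly sequentially complete, so by Rosenthal's theorem it is reflexive or contains $\ell_1$. In either case $Y_0$, and hence $Y$, has an infinite dimensional separable quotient (see [11]). Subspaces satisfying (4.1) are then given by [4, Examples 2.2 and 6.1].

Otherwise there are a weak-star null sequence $u_n\in Y_0^*$ and $\phi\in Y_0^{**}$ with $\phi(u_n)\ge1$ for all $n$. Polyrakis and Xanthos [13] used cones generated by such sequences to characterize non-Grothendieck spaces. Define $J:Y\to c_0$ by

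$$J(y,\alpha,\beta)=(u_n(y)+\alpha/n+\beta/n^2)_n,$$

and put $N_1=Y_0^*\times\{(0,0)\}$ and $N_2=J^*(\ell_1^+)$. For $\lambda\in\ell_1^+$ we have $\|\lambda\|_1\le\|\phi\|\,\|\sum\lambda_nu_n\|$. So $N_2$ is weak-star closed by the Krein–Šmulian theorem. Every nonzero element of $N_2$ has positive last coordinate. Thus $N_1\cap(-N_2)=\{0\}$, and $N_1+N_2$ contains every $(0,1,1/n)$ but not $(0,1,0)$. This gives (4.1).

Let $C_i\subset Y$ be the closed convex cones with polars $N_i$. Neither is $Y$, by (4.1). Define

$$S_1=\{(y,s,t):(y,s)\in S(C_1)\},\qquad S_2=\{(y,s,t):(y,t)\in S(C_2)\}.$$

Both sets are CEL, with $N_c(S_1)=N_1\times R\times\{0\}$ and $N_c(S_2)=N_2\times\{0\}\times R$. So (3.1) holds, and the sum of the normal cones is not weak-star closed.

The quantity $\ell_{S_1}((y,s,t);\cdot)$ does not depend on $t$, and every point of $S_1$ with $t=0$ belongs to $S_2$. Lemma 2.4(a) therefore gives $T_c(S_1\cap S_2)\subset T_c(S_1)$, and likewise for $S_2$. So the weak-star closed cone $N_c(S_1\cap S_2)$ contains $N_c(S_1)+N_c(S_2)$, and the inclusion must be strict.

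The last assertion follows from $\partial_c\delta_S=\partial_c^\infty\delta_S=N_c(S)$. $\square$

### 4.3. Lipschitz hypersurfaces and separable quotients

A *Lipschitz hypersurface* is the graph of a Lipschitz function $H\to R$, for some decomposition $X=H\times R$. It is CEL at each of its points, with $K$ a vertical segment.

We use Rockafellar's observation [17] that the Clarke tangent cone to the graph of a Lipschitz map $\Phi$ is a subspace. Indeed, $(h,s)$ is tangent exactly when $(\Phi(x+th)-\Phi(x))/t\to s$ as $x$ tends to the reference point and $t\downarrow0$. Replacing $x$ by $x-th$ shows that $(-h,-s)$ is then tangent too.

In particular, let $M$ be a closed subspace. A tangent $(h,s)$ to the graph of $d_M$ at the origin satisfies $s=d_M(h)=-s$. Hence

$$T_c(\operatorname{graph}d_M)=M\times\{0\}.\tag{4.2}$$

With $M=\{0\}$ this justifies Example 2.2.

**Theorem 4.3.** *In a Banach space $X$, (3.1) implies (3.2) for all pairs of Lipschitz hypersurfaces if and only if $X$ has no infinite dimensional separable quotient.*

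**Proof.** Suppose that $X$ has no such quotient. By a theorem of Saxon and Wilansky [19], every bounded operator from a Banach space into $X$ with dense range is then surjective. The tangent cones of two Lipschitz hypersurfaces are closed subspaces $M_1,M_2$, and (3.1) says that $M_1+M_2$ is dense. Hence $M_1+M_2=X$, so $M_1^\perp+M_2^\perp=(M_1\cap M_2)^\perp$ is weak-star closed. Proposition 2.5(a) gives (3.2).

Conversely, suppose that $X=Y\times R^2$ has such a quotient. Then so does $Y$. By [4, Examples 2.2 and 6.1] there are closed subspaces $M_1,M_2\subset Y$ whose annihilators satisfy (4.1). Put

$$S_1=\{(y,s,t):s=d_{M_1}(y)\},\qquad S_2=\{(y,s,t):t=d_{M_2}(y)\}.$$

By (4.2), $N_c(S_1)=M_1^\perp\times R\times\{0\}$ and $N_c(S_2)=M_2^\perp\times\{0\}\times R$, so (3.1) holds. The intersection is the graph of $(d_{M_1},d_{M_2})$, and the argument for (4.2) gives

$$N_c(S_1\cap S_2)=(M_1\cap M_2)^\perp\times R^2=\operatorname{cl}^*(M_1^\perp+M_2^\perp)\times R^2.$$

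Thus (3.2) fails. $\square$

**Remark 4.4.** The separable quotient assumed in [4, Section 6.1] is therefore unnecessary for CEL examples, but necessary for examples made of two Lipschitz hypersurfaces. The related question in [4, Remark 2.3] is a form of the separable quotient problem [18, 19]. A recent preprint [12] shows that problem to be independent of ZFC, relative to the consistency of a measurable cardinal. By Theorem 4.3, the same then applies to the existence of an infinite dimensional Banach space in which Clarke's intersection rule holds for all qualified pairs of Lipschitz hypersurfaces.
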